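\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{boxedminipage,amsmath,amssymb,amsthm,float}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newfloat{Algorithm}{hbtp}{lop}[section]
\newcommand{\eps}{\epsilon}
\newcommand{\hP}{\widehat{P}}
\newcommand{\E}{{\bf E}}
\newcommand{\pr}{{\bf Pr}}

\begin{document}

\title{How many $D^2$-samples does $k$-means need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that a point set can be accessed only through $D^2$-sampling.
We show that $\tilde{\Theta}(k/\eps^2)$ samples are necessary and sufficient to find a $(1+\eps)$-approximate $k$-means solution, whatever the number of points, the dimension and the aspect ratio.
The same analysis shows that $\tilde{O}(k/\eps^2)$ sensitivity samples suffice to solve $k$-means on every instance, with no separation assumption, although a coreset may need $\tilde{\Omega}(k/\eps^4)$ points.
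\end{abstract}

\section{Introduction}
This note starts from the $k$-means PTAS of Jaiswal, Kumar and Sen~\cite{jks}, as analysed by Jaiswal, Kumar and Yadav~\cite{jky}.
That algorithm touches its input in just two ways.
It draws $2^{\tilde{O}(k/\eps)}$ points by $D^2$-sampling, and it computes the exact cost of each candidate solution.\footnote{Throughout, $\tilde{O}$, $\tilde{\Omega}$ and $\tilde{\Theta}$ hide powers of $\log(k/\eps)$ and nothing else.}
We ask whether the second kind of access is needed at all, and how much of the first is needed.

\paragraph{$k$-means with a $D^2$-sampling oracle}
For a finite multiset $P\subseteq\mathbb{R}^d$ and a set of centers $C$, let $D(p,C)=\min_{c\in C}|p-c|^2$ and $\Delta(P,C)=\sum_{p\in P}D(p,C)$.
Let $\Delta_k(P)$ be the least cost of $k$ centers.
In our model the algorithm knows only $k$, $\eps$ and $d$.
It may name a set $C$ and receive a random point of $P$, drawn with probability proportional to $D(p,C)$.
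It is never told a cost, a sampling probability, the size of a cluster, or $n=|P|$.
Its task is to output at most $k$ centers of cost at most $(1+\eps)\Delta_k(P)$.
No number of uniform samples independent of $n$ can do this when $k\ge2$, since they may miss a remote point.

\paragraph{Related work}
With $k$ queries, $k$-means++ gives an $O(\log k)$-approximation~\cite{av}.
Gouleakis, Tzamos and Zampetakis~\cite{gtz} obtain a constant factor by simulating $D^2$-sampling with conditional samples.
Ailon et al.~\cite{abjk} obtain a $(1+\eps)$-approximation by adding same-cluster queries.
Learning from uniform samples with additive error in a bounded region is a classical problem; see~\cite{bll}.

The closest work concerns {\em sensitivity sampling}~\cite{ls,fl}, which reads the whole input to compute its probabilities.
Bansal, Cohen-Addad, Prabhu, Saulpic and Schwiegelshohn~\cite{bansal} show that $\tilde{O}(k\eps^{-2}\min\{\sqrt{k},\eps^{-2}\})$ such samples form a coreset, that is, they preserve the cost of every solution.
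No coreset can be smaller in the worst case, up to logarithmic factors~\cite{hlw}.
The bound of~\cite{bansal} improves to $\tilde{O}(k/\eps^2)$ when $\Delta_{k-1}(P)\ge(1+\Omega(1))\Delta_k(P)$.
This is an irreducibility condition, of the kind that~\cite{jky} removed from the analysis of the PTAS.

Summaries that only have to yield a good solution include the weak coresets of Feldman, Monemizadeh and Sohler~\cite{fms} and the approximation preserving coresets of Prabhu, Schwiegelshohn and Shyam~\cite{pss}.
In the latter, a solution found on the summary is post-processed before it is used, and Theorem~\ref{thm:sens} below is a statement of this type.
We know of no earlier $\tilde{O}(k/\eps^2)$ bound for such a summary that holds for all instances in all dimensions.

\paragraph{Our contributions}
We give an algorithm that makes $\tilde{O}(k/\eps^2)$ queries in $k+O(\log^2(k/\eps))$ rounds, each query naming at most $k$ centers (Theorem~\ref{thm:main}).
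We show that $\Omega(k/\eps^2)$ queries and $k$ rounds are necessary, even on the line and with queries of any size (Theorem~\ref{thm:lower}).
We do not determine the logarithmic factors.

The main new observation is that one need only estimate the cost of solutions that no single swap improves much, and that such solutions supply their own separation.
If a solution leaves a heavy, tight group of points far from its centers, then deleting any one of its centers must be expensive.
This forces most of its centers to be well separated and nearly determined in advance.
So a large variance of the cost estimate always comes with few degrees of freedom, and the two effects cancel.
A second ingredient simulates sensitivity sampling with the oracle, although the weights of the clusters cannot in general be learned from a bounded number of queries.

Several tools are borrowed.
Subtracting the cost of a rough solution's centers comes from the coreset literature~\cite{fl}, as does the use of chaining~\cite{clss,bansal}.
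The link between deletion cost and separation is from~\cite{orss}, and covering by perceptron updates is from~\cite{zhang}.
Our lower bound on the number of queries follows the pattern of~\cite{bll}.

\paragraph{Organization}
Section~\ref{sec:pre} collects definitions and known results.
Section~\ref{sec:algo} contains the algorithm and its analysis.
Section~\ref{sec:sens} treats sensitivity sampling, and Section~\ref{sec:lower} proves the lower bounds.

\section{Preliminaries}\label{sec:pre}
We assume $k\ge2$ and $0<\eps\le1/2$, and we count arithmetic operations on real numbers.
A {\em weighted set} $Q$ is a nonnegative function on $\mathbb{R}^d$ with finite support.
We write $Q(I)=\sum_{p\in I}Q(p)$ and $\Delta(Q,C)=\sum_pQ(p)D(p,C)$.
The input $P$ is weighted by its multiplicities.

The letter $A$ always denotes a set of at most $k$ centers, and $V_a$ is the Voronoi cell of $a\in A$, with ties broken by a fixed order.
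We write
\[
\Phi=\Delta(P,A),\qquad w_a=P(V_a),\qquad t(p)=\sqrt{D(p,A)},\qquad \delta_a=\sqrt{D(a,A\setminus\{a\})},
\]
with $\delta_a=\infty$ if $|A|=1$.
Since $D(a,C)\le2D(p,C)+2t(p)^2$ for $p\in V_a$, every $C$ satisfies
\begin{equation}\label{eq:sum}
\sum_{a\in A}w_aD(a,C)\le2\left(\Delta(P,C)+\Phi\right).
\end{equation}
The next two definitions refer to $A$ and to a subset $F\subseteq A$ of {\em pinned} centers.

\begin{definition}[Stable solution]
A nonempty set $C$ is {\em feasible} if $F\subseteq C$ and $|C|\le k$.
A {\em swap} replaces some $c\in C\setminus F$ by some $a\in A$.
A feasible $C$ is {\em stable for $Q$} if no swap brings its cost on $Q$ below $(1-\frac1{2k})\Delta(Q,C)$.
\end{definition}

\begin{definition}[$\kappa$-good density]
Let $\kappa\ge1$ and $\Phi>0$.
A function $\pi$ on the support of $P$ with $\sum_pP(p)\pi(p)=1$ is {\em $\kappa$-good} if
\[
\pi(p)\ge\frac{t(p)^2}{\kappa\Phi}\ \text{ for all $p$},\qquad
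\pi(p)\ge\frac1{\kappa kw_a}\ \text{ for all $p\in V_a$ with $a\notin F$}.
\]
A {\em sample from $\pi$} equals $p$ with probability $P(p)\pi(p)$.
Given independent samples $x_1,\dots,x_N$, the weighted set $\hP$ gives weight $1/(N\pi(x_i))$ to each $x_i$, adding weights for repeated points.
\end{definition}

We use the following standard results.

\begin{theorem}[Chernoff bound]
Let $X$ be a sum of independent random variables with values in $[0,b]$, and let $0<\lambda\le1$.
If $m\le\E X$ then $\pr[X\le(1-\lambda)m]\le e^{-\lambda^2m/(2b)}$.
If $m\ge\E X$ then $\pr[X\ge(1+\lambda)m]\le e^{-\lambda^2m/(3b)}$.
\end{theorem}

\begin{theorem}[Symmetrization and Dudley's bound, see~\cite{wainwright}]\label{thm:dudley}
Let $\mathcal{F}$ be a bounded class of functions, let $x_1,\dots,x_N$ be i.i.d., and let $\sigma_i$ be independent random signs.
Put $\mathcal{R}=\E_\sigma\sup_{f\in\mathcal{F}}|\frac1N\sum_i\sigma_if(x_i)|$.
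Then $\E\sup_f|\frac1N\sum_if(x_i)-\E f|\le2\E\mathcal{R}$.
For a fixed sample, suppose that in the norm $(\frac1N\sum_if(x_i)^2)^{1/2}$ every $f\in\mathcal{F}$ has norm at most $r$, and that $\mathcal{N}(u)$ balls of radius $u$ cover $\mathcal{F}$.
Then for every $0<u_0\le r$,
\[
\mathcal{R}=O\Big(u_0+N^{-1/2}\int_{u_0}^r\sqrt{\log(2\mathcal{N}(u))}\,du\Big).
\]
\end{theorem}

\begin{theorem}[\cite{av,iki}]\label{thm:known}
(a) If $k$ centers are chosen one at a time, the first uniformly and each later one by $D^2$-sampling with respect to the earlier ones, their expected cost is at most $8(\ln k+2)\Delta_k(P)$.
(b) For every weighted set $Q$ and integer $M\ge1$, some multiset of $M$ points of $Q$ has a mean $c$ with $\Delta(Q,\{c\})\le(1+1/M)\Delta_1(Q)$.
\end{theorem}

\section{Our Algorithm and Analysis}\label{sec:algo}

\begin{definition}[$D^2$-sampling oracle]
On a finite query $C\subseteq\mathbb{R}^d$, the oracle returns $p$ with probability $P(p)D(p,C)/\Delta(P,C)$.
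It returns a uniform point of $P$ if $C=\emptyset$, and the symbol $\bot$ if $\Delta(P,C)=0$.
A {\em round} is a batch of queries that are chosen before any of them is answered.
\end{definition}

Our queries have at most $k$ centers, so after an answer $\bot$ we can output the query and stop.
We ignore this case from now on.

The algorithm starts from a rough solution $A$.
Sampling with respect to $A$ neglects the points near $A$.
To see these points, we shift each $a\in A$ by some $h_a\ge0$ along the first coordinate vector $e_1$.
For the current $A$ and the current shifts, we write
\[
B=\{a+h_ae_1:a\in A\},\quad s(p)=\sqrt{D(p,B)},\quad Z=\Delta(P,B),\quad
\pi(p)=\frac{t(p)^2}{2\Phi}+\frac{s(p)^2}{2Z}.
\]
We can sample from $\pi$ by tossing a fair coin and querying $A$ or $B$.
The procedure {\bf Calibrate} looks for shifts with $w_ah_a^2$ roughly $\Phi/k$.
It measures this quantity with the statistic $Y_a(p)$, defined as $h_a^2/(t(p)^2+s(p)^2)$ on $V_a$ and $0$ elsewhere.
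A center whose cell is too heavy is pinned, and it will appear in the output.
A center whose cell is too light may be deleted.
Finally we draw a sample from $\pi$ and compute a good stable solution for it.

\begin{Algorithm}[t]
\begin{boxedminipage}{\textwidth}
\small
Let $K$ be a large constant, $\xi=\eps/(K\ln k)$, $L=1+\lfloor\log_{3/2}k\rfloor$, $\theta=1/(6400kL^2)$, $\varphi=(\xi/k)^3$, $\kappa=750/(k\theta)$ and $N=K\kappa^2k\xi^{-2}\ln^3(\kappa k/\xi)$.
Sample sizes are rounded up.

\medskip
{\bf Oracle-$k$-means$(k,\eps)$}
\begin{enumerate}\itemsep0pt
\item Choose $k$ centers $A$ as in Theorem~\ref{thm:known}(a). Run {\bf Calibrate}, and let $F$ be the set of pinned centers.
\item Estimate $\Phi/Z$ by a number $r$, within a factor $1\pm\xi/2$ (Lemma~\ref{lem:shift}).
\item Draw $x_1,\dots,x_N$ from $\pi$. Let $Q$ give weight $1/(t(x_i)^2+r\,s(x_i)^2)$ to each $x_i$.
\item Try all ways of adding to $F$ at most $k-|F|$ means of multisets of $\lceil1/\xi\rceil$ points of $Q$. Let $C$ be the cheapest for $Q$.
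\item While $C$ is not stable for $Q$, make the best swap. Output $C$.
\end{enumerate}

{\bf Calibrate}

Make every center {\em active}, with $h_a=0$. Repeat the following {\em phase} while some center is active.
\begin{enumerate}\itemsep0pt
\item[(a)] Query $A$ a total of $N_1=(k/\xi)\ln(1/\varphi)$ times. For each active $a$, let $R_a$ be the minimum of $\delta_a/2$ and the distances from $a$ to the answers that lie in $V_a$.
\item[(b)] For each active $a$, make $K\ln(1/\varphi)$ queries to $A$ with $a$ alone shifted, by $\xi R_a/20$. If at least $1/8$ of the answers lie within $\xi R_a/40$ of $a$, make $a$ {\em pinned}. Otherwise set $h_a=\xi R_a\sqrt\theta/200$.
\item[(c)] While some center is active, draw $(K/\theta)\ln(1/\varphi)$ samples from the current $\pi$, and then update all active $a$ simultaneously:

-- if the sample mean of $Y_a$ is at least $\theta/20$, make $a$ {\em frozen} (it keeps its shift for good);

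-- otherwise, if $2h_a>\delta_a/40$, make $a$ {\em redundant} and set $h_a=0$;

-- otherwise, double $h_a$.
\item[(d)] Delete from $A$ at least a third of the redundant centers, keeping a nearest neighbor in $A$ of each deleted center. Make the other redundant centers active.
\end{enumerate}
\end{boxedminipage}
\caption{A $(1+\eps)$-approximation that uses only the $D^2$-sampling oracle.}
\label{alg}
\end{Algorithm}

\begin{theorem}[Main Theorem]\label{thm:main}
For every finite multiset $P\subseteq\mathbb{R}^d$, the following holds with probability at least $0.9$.
Algorithm~\ref{alg} outputs at most $k$ centers of cost at most $(1+\eps)\Delta_k(P)$.
It makes $O(k\eps^{-2}\log^9(k/\eps))$ queries of at most $k$ centers each, in $k+O(\log^2(k/\eps))$ rounds, and runs in time $d\cdot2^{\tilde{O}(k/\eps)}$.
\end{theorem}

The resource bounds can be made to hold always, by stopping any run that exceeds them.

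The proof has two parts.
Lemmas~\ref{lem:trade}--\ref{lem:estimate} show that a small sample from any good density estimates the cost of all stable solutions.
Lemmas~\ref{lem:shift}--\ref{lem:pin} show that {\bf Calibrate} produces a good density and that pinning loses little.

For the first part, fix any $F\subseteq A$ and any $\kappa$-good density $\pi$.
Cells with $w_a=0$ contain no data and are ignored.
For a feasible $C$, define
\[
G=\Delta(P,C)+\Phi,\qquad\rho_a=\sqrt{D(a,C)},\qquad I_a=\{p\in V_a:t(p)<\rho_a/10\}.
\]
We call the points of $I_a$ {\em inner}. Note that $\rho_a=0$ and $I_a=\emptyset$ when $a\in F$.
Also define
\[
\iota_c=\min\left\{1,\frac{D(c,A)}{D(c,C\setminus\{c\})}\right\},\qquad\iota=\sum_{c\in C}\iota_c,
\]
with $\iota_c=0$ if $|C|=1$.
Informally, $\iota$ counts the centers that are not much closer to $A$ than to the rest of $C$.
The next lemma takes the place of a separation assumption.

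\begin{lemma}\label{lem:trade}
If $C$ is stable for $Q$, then $\iota\cdot\rho_a^2\,Q(I_a)\le7(\Delta(Q,C)+\Delta(Q,A))$ for every $a\in A$.
\end{lemma}
\begin{proof}
Fix $a$, and fix $c\in C$ with $\iota_c>0$. Then $c\notin F$ and $|C|\ge2$.
Let $Q_c$ be the part of $Q$ served by $c$, let $m_c$ be its weight, and let $C'=C\setminus\{c\}$.
Every $p$ satisfies
\[
D(p,C)+D(p,C'\cup\{a\})\le D(p,C\cup\{a\})+D(p,C'),
\]
because the smaller term on the left equals $D(p,C\cup\{a\})$ and the larger is at most $D(p,C')$.
Adding $a$ to $C$ saves at least $(0.9^2-0.1^2)\rho_a^2$ on each point of $I_a$. Hence
\begin{align*}
0.8\,\rho_a^2\,Q(I_a)&\le\Delta(Q,C')-\Delta(Q,C'\cup\{a\})\\
&\le\Delta(Q,C')-\Delta(Q,C)+\tfrac1{2k}\Delta(Q,C)&&\text{(by stability)}\\
&\le\Delta(Q_c,C)+2m_cD(c,C')+\tfrac1{2k}\Delta(Q,C),
\end{align*}
where the last step uses $D(p,C')\le2|p-c|^2+2D(c,C')$.
Multiply by $\iota_c\le1$, and use $\iota_cm_cD(c,C')\le m_cD(c,A)\le2\Delta(Q_c,C)+2\Delta(Q_c,A)$. This gives
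\[
0.8\,\iota_c\,\rho_a^2\,Q(I_a)\le5\Delta(Q_c,C)+4\Delta(Q_c,A)+\tfrac1{2k}\Delta(Q,C).
\]
Summing over $c$ proves the lemma.
\end{proof}

Fix a parameter $0<\zeta\le1/100$.
Call the sample {\em typical} if $\Delta(\hP,A)\le2\Phi$ and, for every $a\notin F$ and every set $I$ of the form $\{p\in V_a:t(p)<R\}$:
\begin{enumerate}\itemsep0pt
\item[(i)] $|\hP(V_a)-w_a|\le\zeta w_a$;
\item[(ii)] if $P(I)\ge\zeta^2w_a$ then $P(I)/4\le\hP(I)\le4P(I)$, and otherwise $\hP(I)\le2\zeta^2w_a$.
\end{enumerate}

\begin{lemma}\label{lem:typical}
The sample fails to be typical with probability $O(k\log(1/\zeta))\cdot e^{-N\zeta^2/(8\kappa k)}$.
\end{lemma}
\begin{proof}
One sample contributes at most $\kappa\Phi/N$ to $\Delta(\hP,A)$, and at most $\kappa kw_a/N$ to $\hP(V_a)$ if $a\notin F$.
So the Chernoff bound gives the first condition and (i).
For (ii), the sets $I$ of a cell form a chain.
For each $m=2^j\zeta^2w_a\le2w_a$ with $j\ge0$, take the smallest set in the chain of weight at least $m$, if there is one, and the largest of weight at most $m$.
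By the Chernoff bound, the first has $\hP$-weight at least $m/2$ and the second at most $2m$, except with probability $2e^{-N\zeta^2/(8\kappa k)}$.
These bounds imply (ii) by monotonicity.
\end{proof}

For a typical sample and a feasible $C$, inequality (\ref{eq:sum}) gives
\begin{equation}\label{eq:emp}
\sum_a\hP(V_a)\rho_a^2\le4G,\qquad\Delta(\hP,C)\le12G.
\end{equation}
Call $a$ {\em thin} for $C$ if $P(I_a)<\zeta^2w_a$.
Let $\mathcal{C}$ be the family of feasible $C$ such that
\begin{equation}\label{eq:class}
\iota\cdot\rho_a^2\,P(I_a)\le2000\,G\quad\text{for every $a$ that is not thin.}
\end{equation}
This family does not depend on the sample.
For $p\in V_a$ put $f_C(p)=D(p,C)-\rho_a^2$, so that
\begin{equation}\label{eq:f}
|f_C(p)|\le t(p)\,(t(p)+2\rho_a).
\end{equation}
We measure functions on the sample by the norm
\[
\|f\|^2=\frac1N\sum_i\frac{f(x_i)^2}{\pi(x_i)^2}=\sum_p\hP(p)\frac{f(p)^2}{\pi(p)}.
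\]
The first condition of goodness shows that
\begin{equation}\label{eq:norm}
|f(p)|\le t(p)\,b(p)\text{ for all $p$}\quad\Longrightarrow\quad\|f\|^2\le\kappa\Phi\sum_p\hP(p)\,b(p)^2.
\end{equation}
In particular, $\|f_C/G\|=O(\sqrt\kappa)$ for a typical sample.

\begin{lemma}\label{lem:cover}
Let $N\ge k$, let the sample be typical, and let $\zeta\le\eta\le1/100$.
Then $\{f_C/G:C\in\mathcal{C}\}$ can be covered by $\exp(O(k\eta^{-2}\log N))$ balls of radius $O(\eta\sqrt\kappa)$.
\end{lemma}
\begin{proof}
We first recall the perceptron argument.
Given vectors $y_1,\dots,y_N$ and $\gamma>0$, there is a list of at most $(2N+1)^{1/\gamma^2}$ vectors such that every $v$ with $|v|\le1$ has some $u$ in the list with $|\langle y_i,v-u\rangle|\le\gamma|y_i|$ for all $i$.
Indeed, start from $u=0$, and while some $i$ violates this bound, add $\pm\gamma y_i/|y_i|$ to $u$.
With the right sign, $|v-u|^2$ drops by more than $\gamma^2$, so there are at most $1/\gamma^2$ steps.

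\smallskip\noindent{\em Approximating the centers.}
Fix $C\in\mathcal{C}$.
For $c\in C$, let $g_c$ be a nearest point of $A$, and write $c=g_c+\alpha_cv_c$ with $\alpha_c\ge0$ and $|v_c|=1$.
Let $\tau_c=1+\lfloor k\iota_c/\iota\rfloor$, or $\tau_c=1$ if $\iota=0$.
Then $\sum_c\tau_c\le2k$ and $\iota_c/\tau_c\le\iota/k$.
Let $u_c$ approximate $v_c$ as above, for $y_i=x_i-g_c$ and $\gamma=\eta/\sqrt{\tau_c}$. Put
\[
\tilde{D}(x,c)=|x-g_c|^2-2\alpha_c\langle x-g_c,u_c\rangle+\alpha_c^2.
\]
For a sample point $x$, write $\ell=|x-c|$ and $t=t(x)$.
Then $\alpha_c\le\ell+t$ and $|x-g_c|\le2\ell+t$, so
\begin{equation}\label{eq:err}
|\tilde{D}(x,c)-\ell^2|\le\frac{2\eta}{\sqrt{\tau_c}}\,\alpha_c\,|x-g_c|\le4\eta(\ell+t)^2.
\end{equation}

\noindent{\em Approximating $f_C$.}
Let $C_a=\{c\in C:|c-a|\le2\rho_a\}$.
We define $\tilde{f}(x)$ for a sample point $x\in V_a$ in four cases, and show that each case contributes $O(\eta^2\kappa G^2)$ to $\|f_C-\tilde{f}\|^2$.

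\smallskip\noindent{\em Case 1: $x$ is not inner.}
Put $\tilde{f}(x)=\min_c\tilde{D}(x,c)-\rho_a^2$.
By (\ref{eq:err}), $|\tilde{D}(x,c)-\ell^2|\le8\eta(\ell^2+t^2)$ for every $c$.
So the error at $x$ is at most $8\eta(D(x,C)+t^2)$.
This is $O(\eta t^2)$, since $D(x,C)\le(t+\rho_a)^2\le121t^2$.
By (\ref{eq:norm}), the contribution is $O(\eta^2\kappa\Phi^2)$.

\smallskip\noindent{\em Case 2: $x$ is inner and $a$ is thin.}
Put $\tilde{f}(x)=0$.
The error is at most $3t\rho_a$ by (\ref{eq:f}), and $\hP(I_a)\le2\zeta^2w_a$.
By (\ref{eq:norm}) and (\ref{eq:sum}), the contribution is $O(\zeta^2\kappa\Phi G)$.

\smallskip\noindent{\em Case 3: $x$ is inner, $a$ is not thin, and $C_a=\{c\}$.}
Here $c$ is the center nearest to both $x$ and $a$, so $f_C(x)=t^2-2\langle x-a,c-a\rangle$.
Let $u'_a$ approximate the unit vector $(c-a)/\rho_a$, for $y_i=x_i-a$ and $\gamma=\eta$.
Put $\tilde{f}(x)=t^2-2\rho_a\langle x-a,u'_a\rangle$.
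The error is at most $2\eta t\rho_a$.
By (\ref{eq:norm}) and (\ref{eq:emp}), the contribution is $O(\eta^2\kappa\Phi G)$.

\smallskip\noindent{\em Case 4: $x$ is inner, $a$ is not thin, and $|C_a|\ge2$.}
Define $\tilde{f}(x)$ as in Case 1.
Every center has $\ell\ge0.9\rho_a\ge9t$, so (\ref{eq:err}) is at most $\ell^2/20$.
Centers outside $C_a$ have $\ell\ge1.9\rho_a$, while some center has $\ell\le1.1\rho_a$.
So the true and the approximate minimum are both attained in $C_a$.

For $c\in C_a$ we have $\alpha_c\le2\rho_a$, and another center of $C_a$ lies within $4\rho_a$ of $c$.
Thus $\alpha_c^2\le16\iota_c\rho_a^2$ and $|x-g_c|\le5\rho_a$.
By the first inequality in (\ref{eq:err}), the error at $x$ is at most $40\eta\rho_a^2\sqrt{\iota/k}$.
Since $a\notin F$, we have $1/\pi\le\kappa kw_a$ on $V_a$. Also $\hP(I_a)\le4P(I_a)$.
Summing over the cells of this case, the contribution is at most a constant times
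\[
\sum_a\eta^2\rho_a^4\,\frac{\iota}{k}\cdot\kappa kw_a\cdot P(I_a)
=\eta^2\kappa\sum_a\big(\iota\,\rho_a^2\,P(I_a)\big)\,w_a\rho_a^2=O(\eta^2\kappa G^2),
\]
by (\ref{eq:class}) and (\ref{eq:sum}).

\smallskip\noindent{\em Counting.}
Number the centers of $C$, and record the following data.
\begin{itemize}\itemsep0pt
\item The size of $C$, and all $g_c$, $\tau_c$, $u_c$ and $u'_a$. Since $\sum_c\tau_c\le2k$, there are $\exp(O(k\eta^{-2}\log N))$ possibilities.
\item The case of each sample point. In each cell this is given by a threshold on $t$ and one of three labels, so there are at most $(3N+3)^k$ possibilities.
\item For each $i$, the first $c$ that minimizes $\tilde{D}(x_i,c)$. Given the first item, this is determined by the signs of at most $Nk^2$ affine functions of the at most $2k$ numbers $\alpha_c,\alpha_c^2$. Counting the faces of a hyperplane arrangement gives $(Nk)^{O(k)}$ possibilities.
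\end{itemize}
Once these data are fixed, $\tilde{f}$ is a linear combination of at most $4k+1$ fixed functions on the sample, with coefficients $1$, $\alpha_c$, $\alpha_c^2$, $\rho_a$ and $\rho_a^2$.
So $\tilde{f}/G$ lies in a fixed subspace of dimension at most $4k+1$, and it has norm $O(\sqrt\kappa)$.
That ball of the subspace is covered by $(O(1/\eta))^{4k+1}$ balls of radius $\eta\sqrt\kappa$.
\end{proof}

\begin{lemma}\label{lem:estimate}
There is an absolute constant $K_0$ with the following property.
Let $0<\xi\le1/2$ and $N\ge K_0\kappa^2k\xi^{-2}\ln^3(\kappa k/\xi)$.
With probability at least $0.99$,
\[
|\Delta(\hP,C)-\Delta(P,C)|\le\xi\,(\Delta(P,C)+\Phi)
\]
holds simultaneously for all $C$ that are stable for $P$ or for some $Q$ with $\hP/2\le Q\le2\hP$.
\end{lemma}
\begin{proof}
Let $\zeta=\xi/(K_1\sqrt\kappa)$ for a large constant $K_1$, and choose $K_0$ large in terms of $K_1$.
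By Lemma~\ref{lem:typical}, the sample is typical except with probability $\zeta/(\kappa k)$.

For a typical sample, every $C$ in the statement belongs to $\mathcal{C}$.
If $C$ is stable for $P$, this is Lemma~\ref{lem:trade}.
If $C$ is stable for $Q$ and $a$ is not thin, then $P(I_a)\le8Q(I_a)$.
So Lemma~\ref{lem:trade} and (\ref{eq:emp}) give $\iota\rho_a^2P(I_a)\le8\cdot7\cdot2\cdot14\,G\le2000\,G$.

Apply Theorem~\ref{thm:dudley} to the functions $f_C/(G\pi)$ with $C\in\mathcal{C}$.
The density $\pi$ can vanish only at a pinned center, where $f_C=0$.
So the mean of such a function is $\sum_pP(p)f_C(p)/G$.
For a typical sample, Lemma~\ref{lem:cover} with $u_0=\Theta(\zeta\sqrt\kappa)$ gives
\[
\mathcal{R}=O\Big(\zeta\sqrt\kappa+\sqrt{\kappa k\log N/N}\cdot\log(1/\zeta)\Big)=O(\zeta\sqrt\kappa).
\]
For any sample, $\mathcal{R}\le4\kappa k$, because $|f_C|\le2t^2+\rho_a^2$ on $V_a$, while $t^2/\pi\le\kappa\Phi$ and $\rho_a^2/\pi\le2\kappa kG$.
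Hence $\E\mathcal{R}=O(\zeta\sqrt\kappa)$.
By Markov's inequality, with probability at least $0.99$ the sample is typical and $|\sum_p(\hP(p)-P(p))f_C(p)|\le\xi G/2$ for all $C\in\mathcal{C}$.
Finally,
\[
\Delta(\hP,C)-\Delta(P,C)=\sum_p(\hP(p)-P(p))f_C(p)+\sum_a(\hP(V_a)-w_a)\rho_a^2,
\]
and the last sum has absolute value at most $2\zeta G\le\xi G/2$ by (i) and (\ref{eq:sum}).
\end{proof}

We turn to the second part. From here on, $\pi$ and the parameters are those of Algorithm~\ref{alg}.

\begin{lemma}\label{lem:shift}
Suppose that $h_a\le\delta_a/40$ for all $a$, and let $H=\sum_aw_ah_a^2$.
Then $h_a-t\le s\le h_a+t$ on $V_a$, and $\sqrt{Z}\le\sqrt\Phi+\sqrt{H}$.
If moreover $H\le\Phi/100$, then $Z\ge0.4\Phi$ and
\begin{equation}\label{eq:pi}
0.4\,(t^2+s^2)/\Phi\le\pi\le1.25\,(t^2+s^2)/\Phi,
\end{equation}
and one round of $O(\xi^{-2})$ queries estimates $\Phi/Z$ within a factor $1\pm\xi/2$, with probability at least $0.99$.
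\end{lemma}
\begin{proof}
Let $p\in V_a$. Its distance to $a+h_ae_1$ lies between $|t-h_a|$ and $t+h_a$.
For $a'\ne a$, both $\delta_a$ and $\delta_{a'}$ are at most $|a-a'|\le2|p-a'|$.
So $h_a,h_{a'}\le|p-a'|/20$, and the distance from $p$ to $a'+h_{a'}e_1$ is at least $\max\{3t/4,h_a\}$.
This proves the bounds on $s$, and also $\min\{t,s\}+h_a\ge3t/4$.

Let $W=\sum_pP(p)\min\{t(p),s(p)\}^2$.
Minkowski's inequality gives $\sqrt{Z}\le\sqrt\Phi+\sqrt{H}$ and $\sqrt{W}\ge\frac34\sqrt\Phi-\sqrt{H}$.
If $H\le\Phi/100$, then $0.4\Phi\le W\le Z\le1.25\Phi$, which implies (\ref{eq:pi}).
The mean of $\min\{1,s^2/t^2\}$ under the query $A$ is $W/\Phi$, and the mean of $\min\{1,t^2/s^2\}$ under the query $B$ is $W/Z$.
Both means are at least $0.3$, so the Chernoff bound gives the required estimate of their ratio.
\end{proof}

\begin{lemma}\label{lem:cal}
Let $\Phi_0$ be the cost of the initial set $A$.
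With probability at least $0.99$, {\bf Calibrate} stops after $O(k\eps^{-1}\log^5(k/\eps))$ queries in $O(\log^2(k/\eps))$ rounds, and at that time:
\begin{enumerate}\itemsep0pt
\item[(1)] $\Phi\le3\Phi_0$, all the hypotheses of Lemma~\ref{lem:shift} hold, and $\pi$ is $\kappa$-good;
\item[(2)] for each $a\in F$, we have $\sum_{|p-a|<R_a}P(p)|p-a|^2\le\xi\Phi/k$, and every optimal solution has a center within $\xi R_a$ of $a$.
\end{enumerate}
\end{lemma}
\begin{proof}
Deleting centers can only increase $\Phi$, the remaining cells and the numbers $\delta_a$.
We go through one phase, assuming that the events described below have held so far.
Each of them fails with conditional probability at most $\varphi$.

\smallskip\noindent{\em Step (a).}
Let $\mu$ be the distribution of the answer to the query $A$, and let $a$ be active.
The first event is that some answer lies in the smallest set $\{p\in V_a:t(p)<R\}$ of $\mu$-measure greater than $\xi/k$, if there is such a set.
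The open ball of radius $R_a$ about $a$ lies in $V_a$ and contains no answer, so its $\mu$-measure is at most $\xi/k$.
This gives the first half of (2).
The second event is that no answer lies in the largest set $\{p\in V_a:t(p)\le R\}$ of $\mu$-measure at most $\varphi/N_1$.
It implies that
\begin{equation}\label{eq:range}
R_a=\delta_a/2\quad\text{or}\quad w_aR_a^2\ge\varphi\Phi/N_1.
\end{equation}

\noindent{\em Step (b).}
Let $h=\xi R_a/20$, and let $q$ be the probability that an answer lies within $h/2$ of $a$.
We use Lemma~\ref{lem:shift} with only $a$ shifted.
If $w_ah^2\le\Phi/100$, then $q\le\frac94w_ah^2/(0.4\Phi)<\frac1{16}$.
If $w_ah^2\ge100\Phi$, then the points within $h/2$ of $a$ have weight at least $w_a-4\Phi/h^2\ge0.96w_a$, and they have $s\ge h/2$.
In that case $q\ge0.24w_ah^2/(1.21w_ah^2)>\frac3{16}$.
By the Chernoff bound, we may assume that $w_ah^2>\Phi/100$ if $a$ is pinned, and $w_ah^2<100\Phi$ if it is not.

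In the first case $w_a\xi^2R_a^2>4\Phi$.
An optimal solution $C^*$ costs at most $\Phi$, so (\ref{eq:sum}) gives $w_aD(a,C^*)\le4\Phi$.
This proves the second half of (2).
In the second case, the initial shift satisfies $w_ah_a^2\le\theta\Phi$ and $h_a\le\delta_a/40$.

\smallskip\noindent{\em Step (c).}
We maintain the invariant that $w_ah_a^2\le\theta\Phi$ for active centers.
A frozen center $a$ satisfied this bound when it froze, and every point that has joined its cell since then is at distance at least $20h_a$ from $a$.
Therefore $H\le k\theta\Phi+\Phi/400\le\Phi/100$, and Lemma~\ref{lem:shift} applies.
It shows that $0\le Y_a\le2$ and
\[
0.4\,w_ah_a^2/\Phi\le\E Y_a\le1.25\,w_ah_a^2/\Phi.
\]
By the Chernoff bound, we may assume that $a$ freezes if $w_ah_a^2\ge\theta\Phi/4$, and does not freeze if $w_ah_a^2\le\theta\Phi/50$.
So doubling preserves the invariant.
By the invariant, the bound $h_a\le\delta_a/40$ and (\ref{eq:range}), we always have $h_a\le R_a\sqrt{N_1/\varphi}$.
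Thus the loop has $O(\log(k/\xi))$ iterations.

\smallskip\noindent{\em Step (d).}
Join each redundant center to one of its nearest neighbors in $A$.
Every subgraph of this graph has at most as many edges as vertices, so the graph can be greedily $3$-colored.
We delete the redundant centers of the color most frequent among them.
A redundant center has $w_a\delta_a^2\le6400w_ah_a^2\le1600\theta\Phi$, where $h_a$ is its last nonzero shift.
By Minkowski's inequality, the deletions multiply $\sqrt\Phi$ by at most $1+\sqrt{1600k\theta}=1+\frac1{2L}$.

\smallskip
The number of active centers falls by a third in each phase.
So there are at most $L$ phases, and the final cost is at most $e\Phi_0$.
The bounds on queries and rounds follow.
There are $O(kL\log(k/\xi))$ events in all, so they all hold with probability at least $0.99$.
At the end, every $a\notin F$ is frozen, the bound on $H$ still holds, and $w_ah_a^2\ge\theta\Phi/150$.
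By (\ref{eq:pi}), on $V_a$ we have $\pi\ge0.2h_a^2/\Phi\ge1/(\kappa kw_a)$.
Since also $\pi\ge t^2/(2\Phi)$ everywhere, $\pi$ is $\kappa$-good.
\end{proof}

\begin{lemma}\label{lem:pin}
If conclusion (2) of Lemma~\ref{lem:cal} holds, then some feasible set costs at most $(1-\xi)^{-2}\Delta_k(P)+\xi\Phi$.
\end{lemma}
\begin{proof}
Take an optimal solution. For each $a\in F$, move to $a$ a center that lies within $\xi R_a$ of it.
These centers are distinct, since $R_a,R_{a'}\le|a-a'|/2$ for distinct $a,a'\in F$.
The points in the open balls of radius $R_a$ about the pinned centers now cost at most $\xi\Phi$ in total.
If any other point $p$ was served by a center $c$ that moved to $a$, then $|p-c|\ge|p-a|-\xi R_a\ge(1-\xi)|p-a|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:known}(a) and Markov's inequality, $\Phi_0\le800(\ln k+2)\Delta_k(P)$ with probability at least $0.99$.
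Assume this, the conclusions of Lemmas~\ref{lem:estimate} and~\ref{lem:cal}, and the success of Step~2.
Together they hold with probability at least $0.96$.

Multiplying $Q$ by $2\Phi/N$ does not affect the algorithm, and after this scaling $(1-\xi)\hP\le Q\le(1+\xi)\hP$.
Let $C^\circ$ be a cheapest feasible set for $P$. It is stable for $P$.
The output $C$ is stable for $Q$, and Theorem~\ref{thm:known}(b) gives $\Delta(Q,C)\le(1+\xi)\Delta(Q,C^\circ)$.
Applying Lemma~\ref{lem:estimate} to both sets, and then Lemma~\ref{lem:pin}, we get
\[
\Delta(P,C)\le(1+O(\xi))\,\Delta(P,C^\circ)+O(\xi)\,\Phi\le(1+O(\xi\ln k))\,\Delta_k(P).
\]
The implied constants do not depend on $K$, so this is at most $(1+\eps)\Delta_k(P)$ for large $K$.

Step~3 dominates the number of queries, with $N=O(k\eps^{-2}\log^9(k/\eps))$.
Choosing the initial centers takes $k$ rounds, and Steps~2 and~3 take one more.
Step~4 tries $N^{O(k/\xi)}=2^{\tilde{O}(k/\eps)}$ sets.
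Step~5 makes $O(k)$ swaps, since it starts within a factor $1+\xi$ of the best feasible cost for $Q$.
\end{proof}

\section{Sensitivity Sampling}\label{sec:sens}
When the input is given explicitly, no calibration is needed.
Let $A$ be a constant factor approximation with at most $k$ centers, no empty cells and $\Phi>0$.
Take $F=\emptyset$ and the usual sensitivity density
\[
\pi(p)=\frac{D(p,A)}{2\Phi}+\frac1{2|A|w_a}\qquad(p\in V_a).
\]

\begin{theorem}\label{thm:sens}
For a sample of size $N=O(k\eps^{-2}\log^3(k/\eps))$, the following holds with probability at least $0.99$.
Every optimal solution for $\hP$ is a $(1+\eps)$-approximation for $P$.
More generally, for every $\alpha\ge1$, every $\alpha$-approximation for $\hP$ becomes a $(1+\eps)\alpha$-approximation for $P$ after at most $2k\ln\alpha$ swaps, which can be found in polynomial time from $\hP$ and $A$.
\end{theorem}
\begin{proof}
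Make best swaps until the solution $C$ is stable for $\hP$.
Each swap multiplies the cost by less than $1-\frac1{2k}$, so there are at most $2k\ln\alpha$ of them.
The density is $2$-good.
Lemma~\ref{lem:estimate}, applied to $C$ and to an optimal solution for $P$, gives
\[
(1-\xi)\Delta(P,C)\le\alpha\big((1+\xi)\Delta_k(P)+\xi\Phi\big)+\xi\Phi.
\]
Take $\xi$ to be a small constant times $\eps$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $k\ge2$ and $d=1$.
Consider algorithms that may query finite sets of any size and that succeed with probability at least $2/3$ on every input.
\begin{enumerate}\itemsep0pt
\item[(a)] For $\eps\le1/400$, a $(1+\eps)$-approximation needs $\Omega(k/\eps^2)$ queries.
\item[(b)] With fewer than $k$ rounds of finitely many queries each, no finite approximation ratio is possible.
\end{enumerate}
\end{theorem}
\begin{proof}
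(a) Let $m=\lfloor k/2\rfloor$, and fix a rational $\beta\in[20\eps,40\eps]$.
For $\sigma\in\{\pm1\}^m$, the instance $P_\sigma$ has $m$ groups.
Group $j$ consists of the points $100j-1$, $100j$ and $100j+1$, with weights $1+\sigma_j\beta$, $1$ and $1-\sigma_j\beta$.
If $k$ is odd, add the point $0$ with weight $1$.
Scaling the weights turns $P_\sigma$ into a multiset.

Serving the middle point of a group and its lighter neighbor by one center costs $b=(1-\beta)/(2-\beta)$ at best.
With the heavier neighbor, the cost is $b'=(1+\beta)/(2+\beta)$, and $b+\beta/2\le b'<0.6$.
Given a solution $C$, set $\hat\sigma_j=1$ if the middle and right points of group $j$ have the same nearest center, and $\hat\sigma_j=-1$ otherwise.
Let $k_j$ be the number of centers in $[100j-50,100j+50)$, and let $\Delta^{(j)}$ be the cost of group $j$.
We claim that
\[
\Delta^{(j)}+k_j\ge2+b+\tfrac\beta2\cdot{\bf1}[\hat\sigma_j\ne\sigma_j].
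\]
This is clear if $k_j\ge3$, or if some point of the group is served from outside the interval.
If one center in the interval serves all three points, the left side is at least $3-4\beta^2/3$.
Otherwise $k_j=2$ and the middle point shares its center with exactly one neighbor, which gives the claim.
Similarly, the cost of the extra point plus the number of centers in $[-50,50)$ is at least $1$.

Summing, a solution with $E$ wrong signs costs at least $mb+\beta E/2$, while $\Delta_k(P_\sigma)=mb\le m/2$.
So a $(1+\eps)$-approximation has $E\le m/20$, and the algorithm has $\E E\le m/20+m/3<0.4m$ for every $\sigma$.
Let $T_\sigma$ be the law of the algorithm's transcript, including its random bits, and let $\sigma^j$ be $\sigma$ with sign $j$ flipped.
It follows that the total variation distance between $T_\sigma$ and $T_{\sigma^j}$ is at least $0.2$ on average over $\sigma$ and $j$.
By Pinsker's inequality, the average of $\mathrm{KL}(T_\sigma\|T_{\sigma^j})$ is at least $0.08$.

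Whether a query is answered by $\bot$ does not depend on $\sigma$.
For any other query, let $\mu$ be the law of the answer under $\sigma$.
Under $\sigma^j$ the law is $\mu\cdot r/\E_\mu r$, where $r$ is the ratio of the new weights to the old.
We have $r=1$ outside group $j$, and $|r-1|\le2\beta/(1-\beta)$ on it.
The divergence between the two laws is
\[
\ln\E_\mu r-\E_\mu\ln r\le\E_\mu(r-1-\ln r)\le\E_\mu(r-1)^2\le5\beta^2\mu(\text{group }j).
\]
If there are at most $N$ queries, the chain rule gives $\sum_j\mathrm{KL}(T_\sigma\|T_{\sigma^j})\le5\beta^2N$ for every $\sigma$.
Hence $N\ge0.016\,m/\beta^2$.

(b) Choose $z_1,\dots,z_k$ independently and uniformly in $[0,1]$, and give $z_i$ multiplicity $M^{k-i}$.
The optimum is $0$, so a successful output contains every $z_i$.
Consider the ideal oracle that answers a query $C$ with the first $z_i$ not in $C$, or with $\bot$ if there is none.
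For fixed points and fixed random bits of the algorithm, the ideal run makes finitely many queries.
So the real run agrees with it with probability tending to $1$ as $M\to\infty$.

In the ideal run, by induction on $i$, the queries of round $i$ are almost surely determined by the random bits and $z_1,\dots,z_{i-1}$.
They therefore almost surely omit $z_i$, and their answers are determined by $z_1,\dots,z_i$.
After $k-1$ rounds the output almost surely omits $z_k$.
By dominated convergence, the success probability tends to $0$ as $M\to\infty$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{abjk} N.~Ailon, A.~Bhattacharya, R.~Jaiswal, and A.~Kumar. Approximate clustering with same-cluster queries. In {\em ITCS}, 2018. arXiv:1704.01862.

\bibitem{av} D.~Arthur and S.~Vassilvitskii. $k$-means++: the advantages of careful seeding. In {\em SODA}, 2007.

\bibitem{bansal} N.~Bansal, V.~Cohen-Addad, M.~Prabhu, D.~Saulpic, and C.~Schwiegelshohn. Sensitivity sampling for $k$-means: worst case and stability optimal coreset bounds. In {\em FOCS}, 2024. arXiv:2405.01339.

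\bibitem{bll} P.~Bartlett, T.~Linder, and G.~Lugosi. The minimax distortion redundancy in empirical quantizer design. {\em IEEE Trans. Inform. Theory}, 44(5), 1998.

\bibitem{clss} V.~Cohen-Addad, K.~G. Larsen, D.~Saulpic, and C.~Schwiegelshohn. Towards optimal lower bounds for $k$-median and $k$-means coresets. In {\em STOC}, 2022.

\bibitem{fl} D.~Feldman and M.~Langberg. A unified framework for approximating and clustering data. In {\em STOC}, 2011.

\bibitem{fms} D.~Feldman, M.~Monemizadeh, and C.~Sohler. A PTAS for $k$-means clustering based on weak coresets. In {\em SoCG}, 2007.

\bibitem{gtz} T.~Gouleakis, C.~Tzamos, and M.~Zampetakis. Faster sublinear algorithms using conditional sampling. In {\em SODA}, 2017. arXiv:1608.04759.

\bibitem{hlw} L.~Huang, J.~Li, and X.~Wu. On optimal coreset construction for Euclidean $(k,z)$-clustering. In {\em STOC}, 2024.

\bibitem{iki} M.~Inaba, N.~Katoh, and H.~Imai. Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. In {\em SoCG}, 1994.

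\bibitem{jks} R.~Jaiswal, A.~Kumar, and S.~Sen. A simple $D^2$-sampling based PTAS for $k$-means and other clustering problems. {\em Algorithmica}, 70(1), 2014.

\bibitem{jky} R.~Jaiswal, M.~Kumar, and P.~Yadav. Improved analysis of $D^2$-sampling based PTAS for $k$-means and other clustering problems. arXiv:1401.3685, 2014.

\bibitem{ls} M.~Langberg and L.~Schulman. Universal $\eps$-approximators for integrals. In {\em SODA}, 2010.

\bibitem{orss} R.~Ostrovsky, Y.~Rabani, L.~Schulman, and C.~Swamy. The effectiveness of Lloyd-type methods for the $k$-means problem. {\em J. ACM}, 59(6), 2012.

\bibitem{pss} M.~Prabhu, C.~Schwiegelshohn, and S.~Shyam. Approximation preserving coresets. arXiv:2606.17316, 2026.

\bibitem{wainwright} M.~Wainwright. {\em High-Dimensional Statistics: A Non-Asymptotic Viewpoint}, Chapters 4 and 5. Cambridge University Press, 2019.

\bibitem{zhang} T.~Zhang. Covering number bounds of certain regularized linear function classes. {\em J. Mach. Learn. Res.}, 2, 2002.

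\end{thebibliography}

\end{document}
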